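# Coherence of Beta Mixture Combinations of Predictive Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The beta mixture of Bassetti, Casarin and Ravazzolo gives each calibration component its own combination weights. We ask whether this model can be true when the experts are right, that is, when each expert reports the conditional law of a continuous outcome given some information. With common weights it cannot. No strictly increasing recalibration of a linear pool of distinct ideal forecasts is ideal, or even quantile calibrated, under any joint distribution. The same holds for generalized pools with integrable links, and for linear pools we bound the error from below by the disagreement among the experts. With component-specific weights the answer changes. We construct a countable beta mixture of three ideal forecasts, and a finite beta mixture of twenty, that equal the conditional law of the outcome given all the experts' information. In both examples the Dirichlet process mixture learns this law, while all formulas with common weights stay a fixed distance away from it.

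## 1 Introduction

A decision maker who receives several predictive distributions would like to know the conditional law of the outcome given all of them. In practice a fixed combination formula takes its place. Dawid, DeGroot and Mortera (1995) proposed a minimal test for such a formula, called coherence. There should be at least one joint distribution in which the experts use their information correctly and the formula returns the right answer. They studied the linear, harmonic and logarithmic pools for a single event. Gneiting and Ranjan (2011, Definition 2.5) extended the notion to predictive distributions.

The linear pool fails this test. An average of distinct calibrated forecasts is overdispersed (Hora, 2004; Ranjan and Gneiting, 2010; Gneiting and Ranjan, 2011, 2013). Krüger (2024) gives related results for linear pooling and quantile averaging. For point forecasts based on finite information, Satopää (2017) excludes every aggregator that stays strictly between the smallest and the largest forecast. These arguments do not apply to the beta transformed linear pool of Ranjan and Gneiting (2010), whose calibration function corrects the dispersion and can leave the range of the forecasts.

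Bassetti, Casarin and Ravazzolo (2018), henceforth BCR, replace the beta transform by a beta mixture and allow the combination weights to vary across components. Uniform probability integral transforms (PITs) do not require this second extension, since one pool and a suitable calibration function already achieve them. For forecasts that change over time, their consistency result (Theorem 4.2) assumes that the true conditional law belongs to the model. It is therefore natural to ask whether that assumption is compatible with ideal experts, and whether the component-specific weights matter for this. We know of no earlier answer for continuous outcomes, even for a single beta component.

In this paper we answer both questions. We first extend the impossibility result from the linear pool to every strictly increasing recalibration of it, and to generalized pools with integrable links. The information structure is arbitrary, and only quantile calibration is used. We then show that beta mixtures with component-specific weights escape the impossibility, already with three experts. These weights thus allow the BCR model to be exactly correct for ideal experts, which the beta transformed pool never is.

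Section 2 fixes the setting. Sections 3 and 4 treat common and component-specific weights. Section 5 gives the consequence for posterior inference, and Section 6 states what remains open. All proofs are in the Supplementary Materials.

## 2 Beta mixture combination and coherence

Let $Y$ be a real outcome and $\mathbf F=(F_1,\dots,F_M)$ a vector of random cumulative distribution functions (cdfs) on the same probability space. Throughout, the $F_m$ are continuous and strictly increasing on $\mathbb R$. A change of variable covers any other common open interval of support. We write $F^\circ=\mathcal L(Y\mid\mathbf F)$ for the conditional cdf of $Y$ given all the forecasts.

A forecast $F$ is *ideal* if it is the conditional cdf of $Y$ given some $\sigma$-field, or equivalently if $F=\mathcal L(Y\mid F)$. It is *quantile calibrated* if
$$P\big(Y\le F^{-1}(s)\mid F^{-1}(s)\big)=s\quad\text{a.s., for every } s\in(0,1).$$
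By the tower property, ideal forecasts are quantile calibrated, and quantile calibrated forecasts have a uniform PIT $F(Y)$. See Gneiting and Resin (2023) for this hierarchy.

Let $\Delta_M$ be the unit simplex and $B_{\alpha,\beta}$ the beta cdf. For a probability measure $G$ on $(0,\infty)^2\times\Delta_M$, the BCR combination is the cdf $y\mapsto A_G(\mathbf F(y))$, where
$$A_G(u)=\int B_{\alpha,\beta}(\omega\cdot u)\,G(d\alpha\,d\beta\,d\omega),\qquad u\in[0,1]^M .$$
The mixture has *common weights* if $\omega$ is constant under $G$. Expert $m$ is *active* if $G(\omega_m>0)>0$. The equally weighted linear pool is denoted by $\bar u=(u_1+\dots+u_M)/M$.

A formula $A$ is *coherent* if there is a joint law of $(\mathbf F,Y)$ under which the experts are ideal, no two of them are almost surely equal, and $A(\mathbf F)=F^\circ$ almost surely. The combined forecast is then itself ideal.

## 3 Common combination weights

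**Theorem 3.1.** *Let $F_1,\dots,F_M$ be quantile calibrated. Let $g_1,\dots,g_M:(0,1)\to\mathbb R$ be continuous, strictly increasing and integrable, and let $C$ be an increasing homeomorphism from the range of $g_1+\dots+g_M$ onto $(0,1)$. If*
$$F(y)=C\Big(\sum_{m=1}^M g_m(F_m(y))\Big)\tag{1}$$
*is quantile calibrated, then $F_1=\dots=F_M$ almost surely. In particular, no formula of the form (1) with $M\ge2$ is coherent.*

The functions $C$ and $g_m$ may be chosen with full knowledge of the joint law. The following examples show the scope of the theorem, after inactive experts are discarded.

**Example 3.1 (Common weights).** Take $g_m(u)=\omega_mu$ and let $C$ be any mixture of beta cdfs. This covers the beta transformed linear pool and every finite or infinite beta mixture with common weights.

**Example 3.2 (Calibration before pooling).** If every component of $G$ uses a single expert, then $A_G(u)=\sum_m w_mC_m(u_m)$ with beta mixtures $C_m$. This is (1) with $C$ the identity.

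**Example 3.3 (Generalized pools).** The logarithm, logit and probit functions are integrable on $(0,1)$. The corresponding pools of cdfs are covered, with any positive weights and any strictly increasing recalibration.

For linear pools the failure has a direction and a size. Put
$$H=\sum_m\omega_mF_m,\qquad Q=H^{-1},\qquad V_\omega(y)=E\sum_m\omega_m\big(F_m(y)-H(y)\big)^2 .$$
Thus $V_\omega(y)$ measures the disagreement about the event $Y\le y$.

**Theorem 3.2.** *If the experts are quantile calibrated, then for every $y$*
$$\int_0^1\operatorname{Cov}\big(\mathbb 1\{Q(z)\ge y\},\,\mathbb 1\{Y>Q(z)\}\big)\,dz\ \ge\ \tfrac12V_\omega(y).\tag{2}$$
*Moreover, for every cdf $C$ on $[0,1]$,*
$$E\,\|F^\circ-C\circ H\|_\infty^2\ \ge\ \sup_yV_\omega(y)^2 .\tag{3}$$

By (2), on average over levels, a pooled quantile is exceeded more often when it is high than when it is low. Recalibration only relabels the quantiles $Q(z)$, so it cannot remove this dependence. The effect is a distributional counterpart of the underreaction of average point forecasts (Coibion and Gorodnichenko, 2015; Satopää, 2017).

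Theorem 3.1 needs both a continuous outcome and a proper joint law. For a binary outcome with prior probability $1/2$ and conditionally independent signals, adding the logits is exactly right. If the experts observe $Y$ with independent standard normal errors and $Y$ has a flat improper prior, the formal posterior is $\Phi\big(M^{-1/2}\sum_m\Phi^{-1}(F_m)\big)$.

## 4 Component-specific combination weights

Both constructions use a latent integer $N$, with $P(N=k)\propto\pi_k$ and $\mathcal L(Y\mid N=k)=L_k$. We call $\{j,j+1\}$ *pair $j$*. Different experts fail to separate different pairs, so their information overlaps as in the electronic mail game of Rubinstein (1989). For $\lambda>1$ let
$$\phi(x)=\frac{x}{\lambda-(\lambda-1)x}.$$
This map divides the odds by $\lambda$, and so translates a logistic cdf.

### 4.1 An infinite beta mixture of three experts

**Theorem 4.1.** *There are three ideal experts with smooth positive densities, no two almost surely equal and none almost surely equal to $F^\circ$, and a countably supported $G$ with integer parameters $\alpha,\beta$, such that $A_G(\mathbf F)=F^\circ$ almost surely.*

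**Example 4.1 (Three overlapping partitions).** Label the experts $0,1,2$ and assign pair $j$ to expert $|j|\bmod3$. If $N$ lies in one of an expert's pairs, the expert observes only that pair. Otherwise the expert observes $N$. Each expert reports the conditional law of $Y$.

Let $c_0=1/2$, $c_1=c_2=c\in(1/2,1)$ and $\phi_0=\phi$. Let $\phi_1,\phi_2$ be increasing diffeomorphisms of $[0,1]$ close to $\phi$, and read these indices modulo 3. Set $\pi_1=1$ and $L_1(y)=(1+\sqrt\lambda\,e^{-y})^{-1}$. For $k\ge1$ set
$$\pi_{k+1}=\frac{1-c_k}{c_k}\pi_k,\qquad L_{k+1}=\phi_k\circ L_k,\qquad \pi_{1-k}=\pi_k,\qquad L_{1-k}(y)=1-L_k(-y).$$
The weights $\pi_k$ are summable because $c>1/2$. We prove that $\lambda,c,\phi_1,\phi_2$ can be chosen so that a beta mixture returns $L_N$.

In this example $L_N$ is the pointwise median of the three forecasts. The content of the theorem is that a beta mixture reproduces it exactly. The next example removes this feature, since no expert ever knows $N$.

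### 4.2 A finite beta mixture

**Theorem 4.2.** *There are twenty ideal experts with smooth positive densities, no two almost surely equal, and a finitely supported $G$ with integer parameters $\alpha+\beta\le4$, such that almost surely*
$$A_G(\mathbf F)=F^\circ\qquad\text{and}\qquad F_m\ne F^\circ\ \text{ for every }m.$$

**Example 4.2 (Logistic outcome and unreliable hints).** For $1/\lambda<q<1$ put $\tau=\lambda+\lambda^{-1}-2$ and
$$\gamma_k=q^{|k|},\qquad \pi_k=\gamma_k-\frac{\gamma_{k+1}-2\gamma_k+\gamma_{k-1}}{\tau},\qquad L_k(y)=\frac1{1+\lambda^ke^{-y}}.$$
The $\pi_k$ are positive, and they are proportional to $q^{|k|}$ for $k\ne0$.

Let $I=\{-3,\dots,2\}$. The *type* $[j]$ of pair $j$ is the element of $I$ nearest to $j$ among those with the parity of $j$. Let $J$ be uniform on $\{1,2,3\}$ and independent of $(N,Y)$. The experts are as follows.

- Expert $\mathrm e$ observes the even-numbered pair containing $N$, and expert $\mathrm o$ the odd-numbered one.
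- For $i\in I$ and $l\in\{1,2,3\}$, expert $(i,l)$ observes the pair containing $N$ whose number has the parity of $i$. If this pair has type $i$, the expert also receives a hint. The hint is $N$ when $J\ne l$, and the other element of the pair when $J=l$.

Every expert reports the conditional law of $Y$, which is a nondegenerate mixture of two logistic laws. We exhibit a cubic polynomial in the twenty forecasts that returns $L_N$, and show that it is a beta mixture for suitable $\lambda$ and $q$.

Both examples have infinitely many possible forecasts. This is unavoidable, by a maximum principle related to the one in Satopää (2017).

**Proposition 4.3.** *Suppose that the experts are ideal, that $\mathbf F$ takes finitely many values, and that $A_G(\mathbf F)=F^\circ$ almost surely. Then the active experts coincide almost surely.*

## 5 Posterior consistency

Let $(\mathbf F_t,y_t)$, $t\ge1$, be independent copies of $(\mathbf F,Y)$. As in BCR, give $G$ a Dirichlet process prior whose base measure has full support. Let $\hat F_t$ be the posterior predictive cdf of $y_t$, given $\mathbf F_t$ and the first $t-1$ occasions. Write $KL$ for the Kullback–Leibler divergence.

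**Theorem 5.1.** *For the joint laws constructed in Theorems 4.1 and 4.2,*
$$\lim_{T\to\infty}\frac1T\sum_{t=1}^TE\,KL(F_t^\circ,\hat F_t)=0,\qquad\text{whereas}\qquad\inf_{\omega,\,C}E\,KL\big(F^\circ,\,C(\omega\cdot\mathbf F)\big)>0 .$$
*The infimum is over all $\omega\in\Delta_M$ and all continuous cdfs $C$ on $[0,1]$.*

Thus the BCR procedure asymptotically attains the expected logarithmic score of a forecaster who holds all the experts' information. Formulas with common weights do not approach that score, however flexible the calibration function.

## 6 Discussion

For continuous outcomes, a calibration function can make the PITs of a pool of ideal forecasts uniform, but a strictly increasing one cannot make its quantiles conditionally calibrated. Component-specific weights can produce the exact conditional law. This is a reason to keep them even when a single pool already has a flat PIT histogram.

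Theorems 4.1 and 4.2 are existence results. Their experts disagree only slightly and their formulas are close to the linear pool, so they say little about the size of the gain in applications. We have not determined whether a beta mixture with exactly two active experts can be coherent. The smallest number of distinct weight vectors in a coherent mixture with several active experts is also open. Theorem 3.1 shows that it is at least two.

---

# Supplementary Materials

## S1 Proofs of the results of Section 3

Fix $y\in\mathbb R$. Let $S$ be a random increasing homeomorphism from $\mathbb R$ onto a fixed open interval $\mathcal I$, such that $Z=S(Y)$ is integrable. Let $Z'$ be a copy of $Z$ independent of $(S,Y)$, and define
$$\mathcal R(S)=E\big[(S(y)-Z)^+-(S(y)-Z')^+\big].$$
The variable in brackets equals
$$\int_{\mathcal I}\mathbb 1\{z<S(y)\}\big(\mathbb 1\{Z\le z\}-\mathbb 1\{Z'\le z\}\big)\,dz,$$
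and the integral of the absolute value is at most $|Z-Z'|$. As in Hoeffding's covariance identity, we apply Fubini's theorem. Complementing both indicators then gives
$$\mathcal R(S)=\int_{\mathcal I}\operatorname{Cov}\big(\mathbb 1\{S^{-1}(z)\ge y\},\,\mathbb 1\{Y>S^{-1}(z)\}\big)\,dz.\tag{S1}$$
Suppose that $S$ is a fixed, continuous and strictly increasing function of a quantile calibrated forecast. Then each $S^{-1}(z)$ is a quantile of that forecast at a fixed level. Every covariance in (S1) vanishes, and $\mathcal R(S)=0$.

**Proof of Theorem 3.1.** Put $S_m=g_m\circ F_m$ and $S=\sum_mS_m$. The PITs $U_m=F_m(Y)$ are uniform, so each $S_m(Y)$ is integrable. Let $(U_1',\dots,U_M')$ be a copy of the PIT vector, independent of $(\mathbf F,Y)$, and put
$$\xi_m=g_m(F_m(y))-g_m(U_m').$$

All the differences $S_m(y)-S_m(Y)$ have the sign of $y-Y$. Hence $(S(y)-S(Y))^+=\sum_m(S_m(y)-S_m(Y))^+$. Since $\mathcal R(S_m)=0$ for every $m$,
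$$\mathcal R(S)=\mathcal R(S)-\sum_m\mathcal R(S_m)=E\Big[\sum_m\xi_m^+-\Big(\sum_m\xi_m\Big)^+\Big].\tag{S2}$$
The last integrand is nonnegative, and it is positive whenever two of the $\xi_m$ have strictly opposite signs. On the event $F_i(y)<F_j(y)$,
$$P(\xi_i<0<\xi_j\mid\mathbf F)=P\big(U_i'>F_i(y),\ U_j'<F_j(y)\mid\mathbf F\big)\ge F_j(y)-F_i(y)>0.$$

If $F=C\circ S$ is quantile calibrated, then $\mathcal R(S)=0$. It follows that $F_1(y)=\dots=F_M(y)$ almost surely. Apply this to all rational $y$ and use continuity. ∎

**Proof of Theorem 3.2.** Discard the experts with zero weight and take $g_m(u)=\omega_mu$, so that $S=H$. Then
$$E\sum_m\xi_m^+=\tfrac12E\sum_m\omega_mF_m(y)^2 .$$
By convexity,
$$E\Big(\sum_m\xi_m\Big)^+=E\Big(H(y)-\sum_m\omega_mU_m'\Big)^+\le\sum_m\omega_mE\big(H(y)-U_m'\big)^+=\tfrac12E\,H(y)^2 .$$
Now (S1) and (S2) give (2).

Conditioning on $\mathbf F$ and shifting by a constant shows that the covariance in (2) equals
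$$\operatorname{Cov}\big(\mathbb 1\{Q(z)\ge y\},\ C(z)-F^\circ(Q(z))\big).$$
An indicator has variance at most $1/4$, and $C(z)=C(H(Q(z)))$. By the Cauchy–Schwarz inequality, this covariance is at most $\frac12\big(E\|F^\circ-C\circ H\|_\infty^2\big)^{1/2}$. Together with (2), this proves (3). ∎

## S2 Proofs of the results of Section 4

### S2.1 Formulas close to the linear pool

The following lemma is where component-specific weights enter. Let $\mathbb D=\{u\in\mathbb C^M:\max_m|u_m|\le6\}$ and $\mathbf 1=(1,\dots,1)$.

**Lemma S2.1.** *There is $\delta_M>0$ with the following property. Let $A$ be holomorphic near $\mathbb D$ and real at real points, with $A(0)=0$, $A(\mathbf 1)=1$ and $|A(u)-\bar u|\le\delta_M$ on $\mathbb D$. Then $A=A_G$ on $[0,1]^M$ for a countably supported $G$ with integer $\alpha,\beta$. If $A$ is a polynomial of degree at most $d$, then $G$ can be taken finitely supported, with $\alpha+\beta\le d+1$.*

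**Proof.** Recall the polarization identity
$$v_1\cdots v_n=\frac1{n!}\sum_{\emptyset\ne T\subset\{1,\dots,n\}}(-1)^{n-|T|}\Big(\sum_{i\in T}v_i\Big)^n .$$
It writes each monomial of degree $n$ in $u$ as a finite combination of powers $(\omega\cdot u)^n$ with $\omega\in\Delta_M$. The absolute values of the coefficients sum to at most $2^nn^n/n!\le(2e)^n$.

The function $A-\bar u$ has at most $(n+1)^M$ Taylor coefficients of degree $n$, each bounded by $\delta_M6^{-n}$. Since $2e<6$, a sufficiently small $\delta_M$ gives
$$A(u)-\bar u=\sum_lt_lz_l^{n_l},\qquad z_l=\omega^{(l)}\cdot u,\qquad n_l\ge1,\qquad\sum_ln_l|t_l|\le\frac1M .$$
Therefore
$$A(u)=\sum_l\big(t_lz_l^{n_l}+|t_l|\,n_lz_l\big)+\Big(\bar u-\sum_l|t_l|\,n_lz_l\Big).$$
We have $z^n=B_{n,1}(z)$ and $nz=\sum_{j=1}^nB_{j,n+1-j}(z)$. So each term of the first sum is a nonnegative combination of beta cdfs evaluated at $z_l$. The last bracket is a nonnegative combination of the $u_m=B_{1,1}(u_m)$. Evaluation at $u=\mathbf 1$ shows that all these coefficients sum to one. For a polynomial the sums are finite and $n_l\le d$. ∎

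In the next two proofs we use
$$\epsilon=\lambda-1,\qquad\epsilon'=1-\lambda^{-1},\qquad\tau=\epsilon\epsilon'=\epsilon-\epsilon',\qquad v=x(1-x),$$
and
$$a=\phi^{-1}(x)-x=\frac{\epsilon v}{1+\epsilon x},\qquad b=x-\phi(x)=\frac{\epsilon'v}{1-\epsilon'x}.\tag{S3}$$
Note that $a(1-x)=b(x)$.

In both examples $\mathbf F$ is conditionally independent of $Y$ given $N$. An identity $A(\mathbf F)=L_N$ makes $L_N$ a function of $\mathbf F$, and so implies $F^\circ=L_N$.

### S2.2 Proof of Theorem 4.1

We start from the improper case $c=1/2$, where a transformed linear pool is exact, and perturb it.

*Step 1: six curves.* In Example 4.1 we have $L_1=\phi\circ L_0$, and $\pi_j/(\pi_j+\pi_{j+1})=c_j$ for all $j\ge0$. Suppose that $N=k\ge1$ and put $x=L_k(y)$. Then $\mathbf F(y)=\Gamma_k(x)$, where the coordinates $k-1$, $k$, $k+1$ (modulo 3) of $\Gamma_k(x)$ are
$$c_{k-1}\phi_{k-1}^{-1}(x)+(1-c_{k-1})x,\qquad c_kx+(1-c_k)\phi_k(x),\qquad x .$$
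By periodicity, only $\Gamma_1,\Gamma_2,\Gamma_3$ occur.

The reflection $(N,Y)\mapsto(1-N,-Y)$ preserves the joint law and each expert's partition. So for $N\le0$ the vector $\mathbf F(y)$ is one of $\mathbf 1-\Gamma_k(1-x)$, $k=1,2,3$, with $x=L_N(y)$. From now on $\Gamma_4,\Gamma_5,\Gamma_6$ denote these three reflected curves. All six curves run from $0$ to $\mathbf 1$.

It suffices to find $A$ as in Lemma S2.1 with
$$A(\Gamma_k(x))=x,\qquad 0\le x\le1,\quad k=1,\dots,6.\tag{S4}$$

*Step 2: the unperturbed case.* When $c=1/2$ and $\phi_1=\phi_2=\phi$, the curves are the six permutations of $(x+a/2,\ x,\ x-b/2)$. On each of them $\bar u=h(x)$, where $h(x)=x+(a-b)/6$. Hence $C(\bar u)$ satisfies (S4), with $C=h^{-1}$. Also $C(1-z)=1-C(z)$.

Now take
$$\phi_j=\phi+\chi_j\quad(j=1,2),\qquad A_\theta(u)=C(\bar u)+p_0(u_0)+p_1(u_1).$$
Here $\chi_1,\chi_2,p_0,p_1$ are real polynomials of degree at most 9 that vanish at 0 and 1, and $p_i(1-z)=-p_i(z)$. By Hermite interpolation, each $\chi_j$ is freely specified by its Taylor coefficients of orders $1,\dots,4$ at 0 and at 1. Each $p_i$ is freely specified by those at 0. These coefficients form the parameter $\theta\in\mathbb R^{24}$.

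As $\lambda\downarrow1$, the maps $\phi$, $\phi^{-1}$ and $h$ tend to the identity uniformly on bounded subsets of $\mathbb C$. A holomorphic map close to the identity on a disc has a holomorphic inverse close to the identity on a slightly smaller disc. So for $\lambda$ near 1, and then $(c,\theta)$ near $(1/2,0)$, all inverses and compositions below are holomorphic on the disc or polydisc of radius 7. They depend analytically on $(c,\theta)$.

Let $W(u)=u_0+2u_1-3u_2$. In the unperturbed case, (S3) gives
$$W(\Gamma_k(x))=\tfrac12\epsilon\,x(1-x)\big(\zeta_k+o(1)\big)\qquad(\lambda\downarrow1),\tag{S5}$$
uniformly on bounded subsets of $\mathbb C$. The $\zeta_k$ are the six distinct numbers $\pm1,\pm4,\pm5$. Fix $\lambda$ so close to 1 that the error terms in (S5) are less than $1/4$ in modulus for $|x|\le8$, and $|C(z)-z|\le\min(1,\delta_3/2)$ for $|z|\le7$.

*Step 3: matching at the endpoints.* Put $e_k(x)=A_\theta(\Gamma_k(x))-x$. These functions vanish at 0 and 1. Consider their 24 Taylor coefficients of orders $1,\dots,4$ at 0 and 1, for $k=1,2,3$. They vanish at $(c,\theta)=(1/2,0)$. We claim that their derivative in $\theta$ at that point is invertible.

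With $\chi_0=\chi_3=0$, the linearization of $e_k$ is
$$\frac{C'(h(x))}{6}\Big[\chi_k(x)-(\phi^{-1})'(x)\,\chi_{k-1}(\phi^{-1}(x))\Big]+p_0(\Gamma_{k,0}(x))+p_1(\Gamma_{k,1}(x)),$$
where $\Gamma_{k,i}$ is coordinate $i$ of the unperturbed curve. Suppose that a nonzero $\theta$ lies in the kernel. Let $r\le4$ be the lowest order at which $\theta$ has a nonzero entry, and write
$$p_i(z)=P_iz^r+\cdots,\qquad\tfrac{C'(0)}6\chi_j(z)=s_jz^r+\cdots,\qquad\tfrac{C'(0)}6\chi_j(1-z)=-t_jz^r+\cdots.$$

Put $\sigma_\pm=(1+\lambda^{\pm1})/2$ and $\Lambda=\lambda^{r+1}$. At $x=0$, the slopes of $(\Gamma_{k,0},\Gamma_{k,1})$ for $k=1,2,3$ are
$$(\sigma_+,\sigma_-),\qquad(1,\sigma_+),\qquad(\sigma_-,1).$$
At $x=1$ the roles of $\sigma_+$ and $\sigma_-$ are exchanged, and $C'(1)=C'(0)$. The equations of order $r$, at 0 on the left and at 1 on the right, are
$$\begin{aligned}
s_1+P_0\sigma_+^r+P_1\sigma_-^r&=0,&\qquad t_1+P_0\sigma_-^r+P_1\sigma_+^r&=0,\\
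s_2-\Lambda s_1+P_0+P_1\sigma_+^r&=0,& t_2-\Lambda^{-1}t_1+P_0+P_1\sigma_-^r&=0,\\
-\Lambda s_2+P_0\sigma_-^r+P_1&=0,& -\Lambda^{-1}t_2+P_0\sigma_+^r+P_1&=0.
\end{aligned}$$
Add the left column with weights $(\Lambda^2,\Lambda,1)$ and the right column with weights $(1,\Lambda,\Lambda^2)$. This gives
$$\begin{aligned}
P_0(\Lambda^2\sigma_+^r+\Lambda+\sigma_-^r)+P_1(\Lambda^2\sigma_-^r+\Lambda\sigma_+^r+1)&=0,\\
P_0(\Lambda^2\sigma_+^r+\Lambda+\sigma_-^r)+P_1(\sigma_+^r+\Lambda\sigma_-^r+\Lambda^2)&=0.
\end{aligned}$$
Subtracting and using $\sigma_-=\sigma_+/\lambda$, we obtain
$$P_1(\Lambda-1)\Big[2\Big(\frac{1+\lambda}2\Big)^{r+1}-1-\lambda^{r+1}\Big]=0 .$$
The bracket is negative by strict convexity. Hence $P_1=0$, then $P_0=0$, and then $s_j=t_j=0$. This contradicts the choice of $r$ and proves the claim.

By the implicit function theorem, for $c$ near $1/2$ there is $\theta(c)$, tending to 0 as $c\to1/2$, such that $e_1,e_2,e_3$ have zeros of order at least 5 at 0 and 1. Since $A_\theta(\mathbf 1-u)=1-A_\theta(u)$, we have $e_{k+3}(x)=-e_k(1-x)$. So the same holds for $e_4,e_5,e_6$.

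*Step 4: removing the remaining error.* Take $\theta=\theta(c)$. Let $h_k(x)$ be the mean of the coordinates of $\Gamma_k(x)$, and put $W_k=W\circ\Gamma_k\circ h_k^{-1}$. Each $W_k$ vanishes at 0 and 1.

For $k\ne l$, the holomorphic function
$$\frac{W_k(z)-W_l(z)}{z(1-z)}$$
has no zero in $|z|\le6$. At $c=1/2$ this follows from (S5), because $C$ is injective and fixes 0 and 1. For $c$ near $1/2$ it follows by continuity. Define the Lagrange interpolant
$$\mathcal E(u)=\sum_{k=1}^6e_k\big(h_k^{-1}(\bar u)\big)\prod_{l\ne k}\frac{W(u)-W_l(\bar u)}{W_k(\bar u)-W_l(\bar u)} .$$
Each product of five denominators vanishes only at $\bar u=0$ and $\bar u=1$, to order exactly 5. By Step 3 these singularities are removable, so $\mathcal E$ is holomorphic near $\mathbb D$.

As $c\to1/2$ we have $e_k\to0$ uniformly. The maximum principle, applied to $(e_k\circ h_k^{-1})/\prod_{l\ne k}(W_k-W_l)$ on $|z|\le6$, shows that $\mathcal E\to0$ uniformly on $\mathbb D$. By construction $\mathcal E(\Gamma_k(x))=e_k(x)$ on $(0,1)$, and by continuity also at the endpoints.

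Thus $A=A_\theta-\mathcal E$ satisfies (S4). In particular $A(0)=0$ and $A(\mathbf 1)=1$. For $c>1/2$ close enough to $1/2$, we have $|A-\bar u|\le\delta_3$ on $\mathbb D$, and Lemma S2.1 applies.

For such $c$, each $\phi_j$ is an increasing diffeomorphism of $[0,1]$ with $\phi_j(x)<x$ on $(0,1)$. All densities are therefore smooth and positive, and the three forecasts are always distinct. Each expert differs from $L_N$ whenever $N$ lies in one of that expert's pairs. ∎

### S2.3 Proof of Theorem 4.2

In Example 4.2 put
$$c_j=\frac{\pi_j}{\pi_j+\pi_{j+1}},\qquad\kappa_j=\frac{\pi_j\pi_{j+1}}{\pi_j+\pi_{j+1}} .$$
The number $c_j$ depends only on the type $[j]$. Suppose that $N=k$ and put $x=L_k(y)$, so that $L_{k-1}(y)=x+a$ and $L_{k+1}(y)=x-b$. Define $D\in\mathbb R^I$ by
$$D_{[k-1]}=c_{k-1}a,\qquad D_{[k]}=-(1-c_k)b,\qquad D_i=0\ \text{ otherwise}.$$
An expert who observes only a pair $j$ containing $k$ reports $x+D_{[j]}$ at $y$.

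*Step 1: $x$ and $D$ are linear in the forecasts.* Consider a pair $j$ of type $i$. The posterior probability of $N=j$ is $2c_i/(1+c_i)$ after the hint $j$, and $c_i/(2-c_i)$ after the hint $j+1$. Exactly two of the three hints are correct. Averaging shows that, in either state of the pair, the mean report of the experts $(i,1),(i,2),(i,3)$ is
$$x+\rho_iD_i,\qquad\rho_i=\frac2{2+c_i(1-c_i)}<1 .$$
If their pair is not of type $i$, they agree with the expert $\mathrm e$ or $\mathrm o$ of the same parity, and $D_i=0$.

Write $p(i)\in\{\mathrm e,\mathrm o\}$ for the parity of $i$. Define linear forms on $\mathbb R^{20}$ by
$$d_i(u)=\frac1{1-\rho_i}\Big(u_{p(i)}-\frac13\sum_{l=1}^3u_{(i,l)}\Big),\qquad X(u)=\frac12\Big(u_{\mathrm e}+u_{\mathrm o}-\sum_{i\in I}d_i(u)\Big).$$
In every state, $d_i(\mathbf F(y))=D_i$ and $X(\mathbf F(y))=x$.

The form $X$ already returns the right answer, but it has negative coefficients. We add a polynomial that vanishes on all possible forecast vectors, so as to bring it close to $\bar u$.

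*Step 2: a cubic relation.* Put
$$r_j=\frac{\epsilon\gamma_{j+1}-\epsilon'\gamma_j}\tau,\qquad s_j=\frac{\epsilon\gamma_j-\epsilon'\gamma_{j+1}}\tau,\qquad\ell_j(x)=r_j(1-x)+s_jx .$$
Since $\epsilon^2+\epsilon'^2=\tau^2+2\tau$, the definition of $\pi_k$ gives
$$\epsilon r_{k-1}-\epsilon'r_k=\epsilon s_k-\epsilon's_{k-1}=\tau\pi_k .$$
From (S3),
$$\begin{aligned}
(1-x)a&=\epsilon v(1-x)-\epsilon va,&\qquad xa&=\epsilon'vx+\epsilon'va,\\
(1-x)b&=\epsilon'v(1-x)+\epsilon'vb,& xb&=\epsilon vx-\epsilon vb .
\end{aligned}$$
The ratio $\ell_j/\kappa_j$ depends only on $[j]$. Also $c_{k-1}=\kappa_{k-1}/\pi_k$ and $1-c_k=\kappa_k/\pi_k$. Consequently
$$\sum_{i\in I}\frac{\ell_i(x)}{\kappa_i}D_i=\frac{\ell_{k-1}(x)a-\ell_k(x)b}{\pi_k}=\tau v(1-2x)-\mu_kva+\mu_k'vb,\tag{S6}$$
where
$$\mu_k=\frac{\epsilon r_{k-1}-\epsilon's_{k-1}}{\pi_k},\qquad\mu_k'=\frac{\epsilon s_k-\epsilon'r_k}{\pi_k}.$$

Define the affine functions
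$$n_k(x)=\frac{(2\tau c_{k-1}-\mu_k)(1/\epsilon'-x)+\big(\mu_k'-2\tau(1-c_k)\big)(1/\epsilon+x)}{c_{k-1}(1-c_k)} .$$
They satisfy $n_k=n_2$ for $k\ge2$ and $n_k=n_{-2}$ for $k\le-2$. Consider the cubic polynomial
$$R(x,D)=\sum_{i\in I}\frac{\ell_i(x)}{\kappa_i}D_i+\tau x(1-x)\Big(2x-1+2\sum_{i\in I}D_i\Big)+\sum_{j=-2}^2n_j(x)D_{j-1}D_j .$$

We check that $R(x,D)=0$ in every state $k$. By (S6), the first two terms add up to
$$(2\tau c_{k-1}-\mu_k)\,va+\big(\mu_k'-2\tau(1-c_k)\big)\,vb .$$
By (S3), $va=(1/\epsilon'-x)ab$ and $vb=(1/\epsilon+x)ab$. So this expression equals $n_k(x)\,c_{k-1}(1-c_k)\,ab$. In the third term only the product $D_{[k-1]}D_{[k]}=-c_{k-1}(1-c_k)ab$ is nonzero, and its coefficient is $n_k(x)$. The two contributions cancel.

*Step 3: the formula is a beta mixture.* Set
$$A(u)=X(u)+\frac{29}{120}R\big(X(u),d(u)\big).$$
By Steps 1 and 2, $A(\mathbf F)=L_N$. Since $d(\mathbf 1)=0$, $X(\mathbf 1)=1$ and $R(0,0)=R(1,0)=0$, we have $A(0)=0$ and $A(\mathbf 1)=1$.

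Let $q\uparrow1$ with $\lambda$ fixed. For each of the finitely many indices involved,
$$\pi_j,r_j,s_j\to1,\qquad c_j,\kappa_j\to\tfrac12,\qquad\rho_j\to\tfrac89,\qquad\mu_j,\mu_j'\to\tau,\qquad n_j\to0 .$$
The forms $X$ and $d_i$ converge to forms $X^*$ and $d_i^*$ that do not depend on $\lambda$. These satisfy
$$X^*+\frac{29}{60}\sum_id_i^*=\frac{u_{\mathrm e}+u_{\mathrm o}}2-\frac3{20}\sum_{i\in I}\Big(u_{p(i)}-\frac13\sum_lu_{(i,l)}\Big)=\bar u .$$
Hence $A$ converges coefficientwise to
$$\bar u+\frac{29}{120}\,\tau\,X^*(1-X^*)\Big(2X^*-1+2\sum_id_i^*\Big).$$
Choose $\lambda$ so close to 1 that the second term is at most $\delta_{20}/2$ in modulus on $\mathbb D$, and then choose $q$ close to 1. Lemma S2.1 applies with degree 3.

Each expert reports a nondegenerate mixture of $L_N$ and one of its neighbours, so $F_m\ne L_N$ always. Experts of different parity mix over different pairs. Two experts of the same parity differ whenever only one receives a hint or their hints differ, which has positive probability. ∎

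### S2.4 Proof of Proposition 4.3

Discard the inactive experts, so that $A_G$ is strictly increasing in each coordinate. By the tower property,
$$F_m(y)=E\big[A_G(\mathbf F(y))\mid F_m\big].\tag{S7}$$
Among the values of $\mathbf F$ with positive probability, call two tuples adjacent if they agree in some coordinate. Fix a connected component. Let $F^+$ and $F^-$ be the pointwise maximum and minimum of the finitely many cdfs occurring in it. Both have range $(0,1)$.

Applying (S7) to a cdf that attains $F^+(y)$ gives $A_G(z\mathbf 1)\ge z$ for all $z\in(0,1)$. Using $F^-$ gives the reverse inequality, so $A_G(z\mathbf 1)=z$.

Now fix $y$, and suppose that a cdf in coordinate $m$ attains $F^+(y)$. By (S7) and strict monotonicity, every tuple with that $m$th coordinate has all its entries equal to $F^+(y)$ at $y$. This property spreads through the component by connectedness. Since $y$ is arbitrary, the experts coincide. ∎

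## S3 Proof of the result of Section 5

**Proof of Theorem 5.1.** Let $f_G$, $f^\circ$ and $\bar f$ be the densities of $A_G(\mathbf F)$, $F^\circ$ and the equally weighted pool. Put $\mathcal K(G)=E\log\big(f^\circ(Y)/f_G(Y)\big)$, and let $G^\circ$ be the mixing measure constructed above. The formula $A_{G^\circ}$ has a bounded gradient on $[0,1]^M$, so $f^\circ/\bar f$ is bounded.

Let $O$ be the open set of parameters with $\alpha,\beta\in(1/2,1)$ and $\min_m\omega_m>1/(2M)$. On $O$ the beta density is at least $1/4$, so $f_G\ge G(O)\bar f/8$. For $\eta\in(0,1)$, the ratio $f^\circ/f_G$ is therefore uniformly bounded on the weakly open set $\{G:G(O)>\eta/2\}$.

The map $G\mapsto f_G(y)$ is lower semicontinuous, because the kernel is continuous and nonnegative. By Fatou's lemma, $\mathcal K$ is upper semicontinuous on that set. The set contains $(1-\eta)G^\circ+\eta\delta_\vartheta$ for any $\vartheta\in O$, and at this measure $\mathcal K\le-\log(1-\eta)$. Hence $\{\mathcal K<\varepsilon\}$ contains a nonempty weakly open set for every $\varepsilon>0$.

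A Dirichlet process $\Pi$ whose base measure has full support charges every such set (Ghosh and Ramamoorthi, 2003, Chapter 3). Following Barron (1999), the chain rule and Jensen's inequality give
$$\sum_{t=1}^TE\,KL(F_t^\circ,\hat F_t)=-E\log\int\prod_{t=1}^T\frac{f_{G,t}(y_t)}{f_t^\circ(y_t)}\,\Pi(dG)\le T\varepsilon-\log\Pi(\mathcal K<\varepsilon).$$
This proves the first assertion.

Suppose that the infimum in the second assertion is zero, and let $(\omega^n,C_n)$ be a minimizing sequence. By Pinsker's inequality,
$$E\|F^\circ-C_n(\omega^n\cdot\mathbf F)\|_\infty^2\to0 .$$
Pass to a subsequence with $\omega^n\to\omega$. By (3), $V_\omega\equiv0$. No two experts are almost surely equal, so $\omega$ puts all its weight on one expert $m$.

In both examples there are two values $\mathbf F'$ and $\mathbf F''$ of the forecast vector with the same $m$th entry, occurring with positive probability in states $k$ and $k+1$ respectively. Choose $y'<y''$ with $L_k(y')>L_{k+1}(y'')$. The common entry is strictly increasing, so for large $n$
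$$C_n\big(\omega^n\cdot\mathbf F'(y')\big)\le C_n\big(\omega^n\cdot\mathbf F''(y'')\big).$$
The two sides converge to $L_k(y')$ and $L_{k+1}(y'')$, which is a contradiction. ∎
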